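\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\rmS}{\mathrm{S}}
\newcommand{\opt}{\mathrm{Opt}}
\newcommand{\esq}{\mathrm{E}_{\mathrm{sq}}}
\newcommand{\iind}{\mathrm{I}_{\mathrm{ind}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\langle#1|}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}

\begin{document}
\title{Entanglement between the senders helps in quantum Slepian-Wolf}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the quantum Slepian-Wolf task, Alice and Bob transfer their parts of a quantum source to Charlie, and each of them shares unlimited entanglement with Charlie. Anshu, Jain and Warsi left open the variant in which the senders may also be entangled with each other. We show that this variant can have a strictly smaller optimal sum rate, in the asymptotic and i.i.d.\ setting and without any side information. For every $\gamma>0$ and infinitely many $t$, we construct a source with $t$ qubits per sender for which $t^{\gamma}$ EPR pairs per copy between the senders save $c_\gamma t$ qubits per copy. The linear order is the largest possible, although our constant $c_\gamma>0$ is very small.

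It follows that the optimal sum rate of the original task can be strictly subadditive, and that the mutual independence of Horodecki, Oppenheim and Winter can be strictly superadditive. The main step is a converse bound for our source that holds only for unentangled senders. We also show that the known squashed entanglement converse survives arbitrary tripartite entanglement, so that it cannot give such a separation.
\end{abstract}

\section{Introduction}

Slepian and Wolf \cite{SW73} showed that two separated senders can compress correlated classical data down to its joint entropy. Nothing that the senders share in advance can improve on this rate. The quantum problem was studied by Ahn, Doherty, Hayden and Winter \cite{ADHW06} and by Abeyesinghe, Devetak, Hayden and Winter \cite{ADHW09}. Anshu, Jain and Warsi \cite{AJW18} gave one-shot protocols for an entanglement assisted generalization in which all parties have side information. Without side information, their task is the following.

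\vspace{0.1in}
\noindent{\bf Task 1:} A pure state $\Psi_{RMN}$ is shared by Alice $(M)$, Bob $(N)$ and Reference $(R)$. Alice and Bob each send one message to Charlie, who must end up with $MN$ while approximately preserving the global state. Pre-shared entanglement is restricted to the pairs (Alice, Charlie) and (Bob, Charlie).
\vspace{0.1in}

Let $\opt(\Psi)$ be the least total number of qubits per copy needed in the asymptotic and i.i.d.\ setting. It is known that
\begin{equation}\label{eq:known}
\tfrac12\I(R:M:N)-\esq(M:N)\;\le\;\opt(\Psi)\;\le\;\tfrac12\I(R:M:N),
\end{equation}
where $\esq$ is the squashed entanglement. Both bounds go back to \cite{ADHW09}. The upper bound is recovered without time sharing in \cite{AJW18} (see \cite{CGB23} for later multipartite developments). The lower bound was extended to many senders in \cite{AHS08}, and to pairwise entanglement by Horodecki, Oppenheim and Winter \cite{HOW09}. The latter work also expressed $\opt$ through a multi-letter quantity called \emph{mutual independence}. Khanian and Winter \cite{KW18} determined the rate region for generic classical-quantum sources.

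The conclusion of \cite{AJW18} proposes the following variant, and points out that a role for it would contrast sharply with the classical theorem. Entanglement between the senders is also raised as an open direction in \cite{HOW09}.

\vspace{0.1in}
\noindent{\bf Task 1$^*$:} The same as Task 1, except that Alice, Bob and Charlie may pre-share an arbitrary tripartite state.
\vspace{0.1in}

Call the optimal sum rate of this task $\opt^*(\Psi)$. To our knowledge, no source with $\opt^*(\Psi)<\opt(\Psi)$ was known. Entangled senders are known to help in some problems with classical inputs. Examples are simultaneous message passing \cite{GKRW06,CBW26} and noisy channels built from nonlocal games \cite{QS17,LALS20}, from which we borrow the idea of embedding a game. In Task 1 the channels are noiseless and the whole source has to be delivered, so a wrong answer cannot be punished directly. Moreover, a separating source must itself be entangled, and the senders could try to win the game with it.

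\vspace{0.1in}
\noindent{\bf Our Results:}
\begin{itemize}
\item For every $\gamma>0$ and infinitely many $t$, there is a source with $t$ qubits per sender such that $\opt(\Psi)-\opt^*(\Psi)\ge c_\gamma t$. The saving needs only $t^\gamma$ EPR pairs per copy between Alice and Bob (Theorem \ref{thm:main}).
\item Within Task 1 itself, appending EPR pairs to this source lowers its optimal sum rate. Equivalently, mutual independence is not additive (Corollary \ref{cor:add}).
\end{itemize}
The constant $c_\gamma$ is below $10^{-42}$ and the sources are very large. We have not tried to optimize either.

\vspace{0.1in}
\noindent{\bf Converse bounds:} We show that the lower bound in Equation \ref{eq:known} holds for $\opt^*$ as well (Theorem \ref{thm:tri}). Thus $\opt-\opt^*\le\esq\le t$, and the order of our gap is optimal. The same theorem shows that the upper bound in Equation \ref{eq:known} equals $\opt^*$ whenever $\Psi_{MN}$ has a symmetric extension. A separation therefore requires a new converse, one that is false for entangled senders. Theorem \ref{thm:converse} is such a converse.

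\vspace{0.1in}
\noindent{\bf Techniques:} Each sender holds a question of a nonlocal game and four large data registers. Apart from information whose cost is fixed, Charlie needs each sender to \emph{open} one register, and the two choices have to win the game. Opening further registers would normally be harmless, since binning removes the redundancy. We make it costly by attaching EPR pairs, called \emph{tags}, to a sparse hidden set of positions in every register. Opening a register measures its tags, at a price of half a qubit each.

Three ingredients make this work against arbitrary block codes.
\begin{itemize}
\item The hidden positions come from a Nisan-Wigderson design \cite{NW94}, analysed by resampling in the spirit of Trevisan's extractor \cite{Tre01}. They have negligible entropy, and yet no encoder can avoid them.
\item A small-bias set of Pauli operators \cite{AS04} makes the maximal correlation \cite{Bei13} of the source small. This keeps the senders from playing the game with the entanglement in the source.
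\item The game is a Kochen-Specker game \cite{HR83,CEG96}, subdivided as in a chained Bell inequality \cite{BC90}. Entangled senders then almost always measure the same tags.
\end{itemize}
The converse shows that a good code for Task 1 assigns almost every needed bit to one sender, essentially deterministically. This would give a Kochen-Specker colouring.

\subsection*{Organization}
Section \ref{sec:prelim} collects notation and facts. Section \ref{sec:source} states the main theorem and defines the source. Section \ref{sec:ach} gives the protocol with entangled senders and Section \ref{sec:converse} gives the converse bounds. Two auxiliary lemmas are proved in Appendices \ref{app:game} and \ref{app:pauli}.

\section{Quantum information theory}\label{sec:prelim}

All registers are finite dimensional and logarithms are to base $2$. We write $\rmS$ for the von Neumann entropy, $\I(A:B|C)$ for the conditional mutual information and $\Phi$ for an EPR pair. For a pure state on $RMN$, we have $\I(R:M:N)=\rmS(R)+\rmS(M)+\rmS(N)$. The squashed entanglement \cite{CW04} is $\esq(M:N)\defeq\frac12\inf\I(M:N|F)$, where the infimum is over all extensions of the state on $MN$. The symbols $o(1)$ and $o(n)$ refer to the limit of $n\to\infty$ copies of a fixed source.

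We freely use the chain rule, data processing, Fano's inequality, and the bounds $|\rmS(K|A)|\le\log|K|$ and $\I(KA:B)\le \I(A:B)+2\log|K|$. We also need the following facts.

\begin{fact}\label{fact:indep}
If $Z_1,Z_2,Z_3$ are independent classical variables and $Q$ is quantum, then $\I(Q:Z_1|Z_2)\le\I(Q:Z_1|Z_2Z_3)$. Hence, if the classical variables $\Gamma$ and $(Z_c)_{c\in J}$ are independent, then
\[
\sum_{c\in J}\I(Q:Z_c|\Gamma)\le\I(Q:Z_J|\Gamma)\le\sum_{c\in J}\I(Q:Z_c|\Gamma Z_{J\setminus c}).
\]
\end{fact}
\begin{proof}
The first statement reads $\I(QZ_2:Z_1)\le\I(QZ_2Z_3:Z_1)$. The second follows by the chain rule.
\end{proof}

\begin{fact}[Decoupling]\label{fact:dec}
Consider pure states on $R^nWC$ with marginal $\Psi_R^{\otimes n}$. If the marginal on $R^nW$ is $o(1)$-close in trace norm to a state $\Psi_R^{\otimes n}\otimes\sigma_W$, then a channel on $C$ produces a state $o(1)$-close to $\Psi_{RMN}^{\otimes n}$. Conversely, if such a channel exists, then $\I(W:R^n)=o(n)$.
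\end{fact}
\begin{proof}
The first part is Uhlmann's theorem \cite{Uhl76}. For the second, $\I(W:R^n)=\rmS(R^n)+\rmS(R^n|C)$. Data processing and the Alicki-Fannes inequality \cite{AF04} give $\rmS(R^n|C)\le-\rmS(R^n)+o(n)$.
\end{proof}

\begin{fact}[Coherent superdense coding, \cite{Har04}]\label{fact:cobit}
Using entanglement with Charlie and $\lceil b/2\rceil$ qubits of communication, a sender can implement $\ket{u}\mapsto\ket{u}\ket{u}_{\mathrm{Charlie}}$ in any chosen basis of $b$ qubits. We call this \emph{dephasing} those qubits.
\end{fact}

\begin{fact}[Pretty good measurement, cf.\ \cite{KT08}]\label{fact:pgm}
Let $Z$ be a uniform bit string and let $Q$ be in the state $\sigma_Z$. The outcome $\hat Z$ of the pretty good measurement is uniformly distributed, and for each bit $c$,
\[
\E(-1)^{\hat Z_c\oplus Z_c}\ge(\ln2)\,\I(Q:Z_c).
\]
\end{fact}
\begin{proof}
With $\bar\sigma=\E\sigma_Z$, the measurement operators are $\Pr[Z=z]\,\bar\sigma^{-1/2}\sigma_z\bar\sigma^{-1/2}$, so $\hat Z$ is uniform. Summing over the other bits gives the pretty good measurement for the states $\sigma^{0},\sigma^{1}$ of $Q$ given $Z_c$. Its success probability is
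\[
\tfrac12\E_b\Tr(\sigma^b\bar\sigma^{-1/2}\sigma^b\bar\sigma^{-1/2})\ge2^{\I(Q:Z_c)-1},
\]
by Jensen's inequality and because the sandwiched R\'enyi divergence of order $2$ dominates the relative entropy \cite{MDSFT13}. Finally, $2^\chi-1\ge\chi\ln2$.
\end{proof}

\section{A source that separates the two tasks}\label{sec:source}

A protocol for Task 1 on $n$ copies starts from $\Psi^{\otimes n}$ and a tensor product of two arbitrary states, one for (Alice, Charlie) and one for (Bob, Charlie). The senders apply local channels and send $q_A$ and $q_B$ qubits. Charlie applies a channel with output $M^nN^n$. The error is the trace distance between $\Psi^{\otimes n}$ and the final state on $R^nM^nN^n$. We define $\opt(\Psi)$ as the infimum of $\limsup_n(q_A+q_B)/n$ over sequences of protocols with vanishing error.

We define $\opt_E(\Psi)$ by additionally giving Alice and Bob $En$ EPR pairs, and $\opt^*(\Psi)$ by allowing any tripartite state that is independent of the source. Clearly $\opt^*\le\opt_E\le\opt$.

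\subsection*{Main result}

\begin{theorem}\label{thm:main}
For every $\gamma>0$ there is $c_\gamma>0$ such that the following holds for infinitely many $t$. There exist a pure state $\Psi_{RMN}$, with $M$ and $N$ of $t$ qubits each, and an integer $E\le t^\gamma$, such that
\[
\opt^*(\Psi)\le\opt_E(\Psi)\le\opt(\Psi)-c_\gamma t .
\]
\end{theorem}

By \cite[Theorem 7]{HOW09}, the mutual independence satisfies $\iind(\Psi_{MN})=\frac12\I(R:M:N)-\opt(\Psi)$.

\begin{corollary}\label{cor:add}
Let $\Psi$ and $E$ be as in Theorem \ref{thm:main}, and view $\Phi^{\otimes E}$ as a source shared by Alice and Bob. Then $\opt(\Psi\otimes\Phi^{\otimes E})\le\opt(\Psi)-c_\gamma t$ and
\[
\iind(\Psi_{MN}\otimes\Phi^{\otimes E})\ge\iind(\Psi_{MN})+\iind(\Phi^{\otimes E})+c_\gamma t.
\]
\end{corollary}
\begin{proof}
The senders may consume the EPR pairs, since Charlie can prepare new ones. Thus $\opt(\Phi^{\otimes E})=0$ and $\opt(\Psi\otimes\Phi^{\otimes E})\le\opt_E(\Psi)$. The second statement follows because $\I(R:M:N)$ is additive.
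\end{proof}

\subsection*{Construction of the source}

Fix an integer $d\ge2$ and a prime $m$ that is sufficiently large in terms of $d$. Set
\[
k\defeq10^{11}d,\qquad L\defeq k^2/10=10^{10}dk,\qquad \ell\defeq m^{d+1},\qquad T\defeq\ell L,\qquad h\defeq5m^2 .
\]
Constants in $O(\cdot)$ depend only on $d$. For $\alpha\in[0,1]^4$, let $|\alpha|$ be the sum of its entries.

\vspace{0.1in}
\noindent{\bf The game:} The next lemma is proved in Appendix \ref{app:game}.

\begin{lemma}\label{lem:game}
There is a bipartite graph with sides $\mathcal X,\mathcal Y$, with $36k$ edges and no isolated vertices, that has the following properties. Each vertex carries an ordered orthonormal basis of $\mathbb R^4$. Each edge $e=(x,y)$ carries a permutation $\pi$ of $[4]$ and indices $v\in[4]$ and $v'=\pi(v)$.
\begin{enumerate}
\item Let $o,o'$ be the outcomes of measuring the two halves of $\Phi^{\otimes2}$ in the bases $x,y$ of an edge. Then $o=v$ if and only if $o'=v'$, and $\Pr[o'\ne\pi(o)]\le3/k^2$.
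\item Let $\alpha:\mathcal X\to[0,1]^4$ and $\beta:\mathcal Y\to[0,1]^4$ be arbitrary. For an edge $e=(x,y)$, writing $\alpha=\alpha(x)$ and $\beta=\beta(y)$, define
\[
\Delta(e)\defeq\Big|\alpha_v+\sum_{w\ne v'}\beta_w-1\Big|+\Big|\sum_{w\ne v}\alpha_w+\beta_{v'}-1\Big|+\alpha_v^2(1-\alpha_v)^2 .
\]
Then for a uniformly random edge, $\E|\alpha(x)|\le\frac12+6\cdot10^4k\,\E\Delta(e)$.
\end{enumerate}
\end{lemma}

\noindent{\bf The hidden positions:} Let $D_1,\ldots,D_\ell\subset\mathbb F_m^2$ be the graphs of the polynomials of degree at most $d$ over $\mathbb F_m$. Then $|D_j|=m$, and $|D_j\cap D_{j'}|\le d$ for $j\ne j'$. A \emph{seed} is a tuple $s=(s_w)_{w\in[4]}$ of functions $s_w:\mathbb F_m^2\to\{0,1\}$. Put
\[
r_j(s_w)\defeq\sum_{u\in D_j}s_w(u)\bmod L .
\]
A \emph{column} is a pair $p=(j,r)\in[\ell]\times\mathbb Z_L$, so there are $T$ columns. A \emph{position} is a pair $(p,w)$ with $w\in[4]$. For $\tau\in\{0,1\}^{[\ell]\times[4]}$, let $G_s\tau$ be the string indexed by positions that has $\tau_{j,w}$ at the \emph{hidden position} $((j,r_j(s_w)),w)$, for every $j$ and $w$, and zeros elsewhere.

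\vspace{0.1in}
\noindent{\bf The state:} Let $e$ be an edge, $s$ a seed, and $z=(a,b)$ a pair of bit strings indexed by positions. Define strings $f,g$ with three bits per column, listed by increasing $w$, by
\[
f_p\defeq(a_{p,v}\oplus b_{p,w})_{w\ne v'},\qquad g_p\defeq(b_{p,v'}\oplus a_{p,w})_{w\ne v}.
\]
With $\tau'_{j,\pi(w)}\defeq\tau_{j,w}$, let
\[
\ket{\varphi_{e,s,z}}_{M'N'}\defeq2^{-2\ell}\sum_\tau\ket{a\oplus G_s\tau,\;f,\;\tau}\,\ket{b\oplus G_s\tau',\;g,\;\tau'}\otimes\ket{\Phi}^{\otimes h}.
\]
The first ket belongs to $M'$, the second belongs to $N'$, and the EPR pairs are shared between them. So each sender has
\begin{itemize}
\item four \emph{data registers} of $T$ qubits, indexed by $w$;
\item a \emph{difference register} of $3T$ qubits;
\item four \emph{tag registers} of $\ell$ qubits, indexed by $w$;
\item $h$ \emph{label qubits}.
\end{itemize}
For uniform $z$, each of $(a,f)$ and $(b,g)$ is uniform. Hence $\E_z\varphi_{e,s,z}$ has maximally mixed marginals on $M'$ and on $N'$.

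Let $\Theta$ be the set of triples $\theta=(e,s,\kappa)$ with $\kappa\in[m^{d+2}]$, so that $\log|\Theta|=4m^2+O(\log m)$. Given Pauli operators $P_\theta$ on $N'$, the source is
\begin{equation}\label{eq:source}
\ket{\Psi}_{RMN}\defeq\frac{1}{\sqrt{|\Theta|2^{8T}}}\sum_{\theta,z}\ket{\theta,z}_R\,\ket{x}_X\ket{y}_Y\,(\mathrm{id}\otimes P_\theta)\ket{\varphi_{e,s,z}}_{M'N'},
\end{equation}
where $e=(x,y)$, $M=XM'$ and $N=YN'$. The operators $P_\theta$ come from the next lemma, which is proved in Appendix \ref{app:pauli}.

\begin{lemma}\label{lem:pauli}
For large $m$, the operators $P_\theta$ can be chosen so that the following hold.
\begin{enumerate}
\item Different values of $\theta$ put the $2h$ label qubits in orthogonal states.
\item For any $n$, let $\rho$ be the state of $M'^nN'^n$ conditioned on edges $e^n$ and seeds $s^n$. For all Hermitian $O_A$ on $M'^n$ and $O_B$ on $N'^n$ of operator norm at most $1$,
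\[
|\Tr\rho(O_A\otimes O_B)-\Tr(\rho O_A)\Tr(\rho O_B)|\le1/L .
\]
\end{enumerate}
\end{lemma}

By the first item, the vectors on $MN$ in Equation \ref{eq:source} are orthonormal, and $\Psi_R$ is maximally mixed.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $d$ with $2/(d+1)<\gamma$. Each sender holds $t=7T+4\ell+h+\lceil\log36k\rceil\le8T$ qubits, and $E\defeq5m^2\le t^\gamma$ for large $m$. Theorems \ref{thm:ach} and \ref{thm:converse} below give
\[
\opt(\Psi)-\opt_E(\Psi)\ge\frac{\ell}{2L}-\frac{\ell}{5L}-O(m^2)\ge\frac{\ell}{4L}\ge\frac{t}{32L^2}.\qedhere
\]
\end{proof}

\section{Achievable rate with entangled senders}\label{sec:ach}

For the source in Equation \ref{eq:source}, the sum rate of \cite{ADHW09,AJW18} is $11T+4\ell+O(m^2)$. Entangled senders achieve the following.

\begin{theorem}\label{thm:ach}
For the source in Equation \ref{eq:source}, with $m$ large and $E=5m^2$,
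\[
\opt_E(\Psi)\le11T+\frac\ell2+\frac{\ell}{5L}+O(m^2).
\]
\end{theorem}

\begin{proof}
All operations below are isometries, and Charlie receives everything that the senders do not keep. Let $W$ denote the kept registers. By Fact \ref{fact:dec}, it suffices to decouple $W$ from $R^n$.

\vspace{0.1in}
\noindent{\bf 1. Playing the game on each copy:} The senders take $\Phi^{\otimes2}$ and coherently measure it in the bases $x$ and $y$, with outcomes $o$ and $o'$. Alice \emph{opens} her data and tag registers with index $o$, moving them to the first slot by a controlled swap. She then does the following.
\begin{itemize}
\item She sends $X$, the outcome register, the label qubits, the difference register and the opened data register.
\item She dephases the other three data registers in the Hadamard basis.
\item She dephases the opened tag register in the computational basis.
\end{itemize}
Bob does the same with $o'$. His last operation will be replaced by a cheaper one in Step 2. By Fact \ref{fact:cobit}, the first two items cost each sender $3T+T+\frac32T+O(m^2)$ qubits. The third costs Alice $\lceil\ell/2\rceil$ qubits.

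We claim that the resulting state on $R$ and the kept registers has the form
\begin{equation}\label{eq:ideal}
\E_\theta\;\ketbra{\theta}\otimes\E_z\ketbra{z}\otimes\omega_\theta .
\end{equation}
Since the label qubits and the outcomes are sent, the state is a mixture over $(\theta,o,o')$. Fix these values. The computational basis values of the difference registers, the opened data and the opened tags determine $f$, $g$, and all the bits $a_{p,o}$ and $b_{p,o'}$.

By Lemma \ref{lem:game}, either $(o,o')=(v,v')$, or $o\ne v$ and $o'\ne v'$. In the second case, $a_{p,o}$ and $g_p$ give $b_{p,v'}$, while $b_{p,o'}$ and $f_p$ give $a_{p,v}$. So in both cases $a_{p,v}$ and $b_{p,v'}$ are determined, and together with $f,g$ they determine $z$. The state is therefore block diagonal in $z$.

The vector $\varphi_{e,s,z}$ is obtained from $\varphi_{e,s,0}$ by bit flips on the data and difference registers. These flips commute with $P_\theta$ up to a sign. They have no effect once the flipped qubits are traced out or dephased in the Hadamard basis. Hence all the blocks are equal, which proves Equation \ref{eq:ideal}.

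\vspace{0.1in}
\noindent{\bf 2. Compressing Bob's tags:} Let $u\in\{0,1\}^{n\ell}$ be the value of Bob's opened tags on $n$ copies. Instead of giving Charlie a copy of $u$, Bob gives a copy of $Bu$, where $B$ is a binary matrix with $\lceil4n\ell/k^2\rceil$ rows. By Fact \ref{fact:cobit}, this costs $2\ell/k^2+o(1)=\ell/(5L)+o(1)$ qubits per copy.

Fix $\theta^n$ and all the outcomes. Call a copy \emph{misaligned} if $o'\ne\pi(o)$. On every other copy, Bob's opened tags equal Alice's up to a shift fixed by $\theta$, in each term of the superposition. Suppose that $B$ is injective on the strings supported on the misaligned copies. Then Alice's opened tags and $Bu$ determine $u$, so the state on $R^nW$ is exactly as in Step 1.

By Lemma \ref{lem:game}, at most $3.5n/k^2$ copies are misaligned with probability $1-o(1)$. In that case a uniformly random $B$ is injective as required with probability $1-o(1)$. So for some fixed $B$, the state on $R^nW$ is $o(1)$-close to $n$ copies of the state in Equation \ref{eq:ideal}.

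\vspace{0.1in}
\noindent{\bf 3. Hiding $\theta^n$:} We hide the states $\omega_{\theta_i}$ among dummy states, in the spirit of the convex-split technique \cite{ADJ17}.

If both senders know $\theta$, they can prepare $\omega_\theta$ by local isometries on a number of EPR pairs that is independent of $n$. They share $z$ and $\tau$ through EPR pairs, compute their strings, and apply $P_\theta$. They then run Step 1, with Charlie's registers held locally. The two copies of $z$ and all other unwanted registers are sent to Charlie. Let $\omega_\perp$ be a fixed product state on the same registers as $\omega_\theta$.

Put $n_0\defeq\lceil n^{2/3}\rceil$ and $n'\defeq n+|\Theta|n_0$, and consider the following random \emph{instruction}.
\begin{itemize}
\item For each $\theta$ independently, append a number of copies of $\omega_\theta$ that is uniform in $\{0,\ldots,n_0-1\}$.
\item Pad with copies of $\omega_\perp$ up to $n'$ systems.
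\item Permute the $n'$ systems uniformly at random.
\end{itemize}
This maps $\bigotimes_i\omega_{\theta_i}$ to $\bigotimes_i\omega_{\vartheta_i}$ for a random string $\vartheta\in(\Theta\cup\{\perp\})^{n'}$. Denote its distribution by $\mu_{\theta^n}$. Given its symbol counts, $\vartheta$ is uniform.

With probability $1-o(1)$, every symbol count of $\theta^n$ is within $n^{3/5}$ of $n/|\Theta|$. For any two such strings, the distributions $\mu_{\theta^n}$ are within total variation distance $2|\Theta|n^{3/5}/n_0=o(1)$. Hence $\E\|\mu_{\theta^n}-\mu\|_1=o(1)$ for a fixed distribution $\mu$.

Now draw a list of $2^{n_1}$ independent instructions, where $n_1\defeq\lceil\log n+n'\log(|\Theta|+1)\rceil$. Let $\hat\mu_{\theta^n}$ be the distribution of $\vartheta$ under a uniformly chosen entry of the list. By the Cauchy-Schwarz inequality,
\[
\E\|\hat\mu_{\theta^n}-\mu_{\theta^n}\|_1\le\sqrt{(|\Theta|+1)^{n'}2^{-n_1}}\le n^{-1/2}.
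\]
Fix a list that satisfies this bound on average over $\theta^n$. The senders use $n_1$ EPR pairs as a common index into the list. They carry out the instruction controlled on the index, and send both halves of the index to Charlie. The state on $R^nW$ is now $o(1)$-close to $\Psi_R^{\otimes n}\otimes\sum_\vartheta\mu(\vartheta)\bigotimes_i\omega_{\vartheta_i}$, as required.

There are $o(n)$ dummy systems, so this step costs $2n_1+o(n)=O(m^2)n$ qubits. The whole protocol uses $2n+n_1+o(n)\le5m^2n$ EPR pairs between the senders. Adding the costs of the three steps completes the proof.
\end{proof}

\section{Converse bounds}\label{sec:converse}

\subsection*{Unentangled senders}

\begin{theorem}\label{thm:converse}
For the source in Equation \ref{eq:source}, with $m$ large,
\[
\opt(\Psi)\ge11T+\frac\ell2+\frac{\ell}{2L}.
\]
\end{theorem}

\begin{proof}
Suppose that a sequence of protocols for Task 1 has vanishing error and a smaller sum rate. Let $Q_A$ consist of Alice's message and Charlie's half of the entanglement shared with Alice. Define $Q_B$ likewise. Since the two entangled states are in tensor product, $Q_A$ and $Q_B$ are the outputs of a product of channels $\Lambda_A:M^n\to Q_A$ and $\Lambda_B:N^n\to Q_B$.

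Let $U=(\theta^n,z^n)$ be the outcome of measuring $R^n$. It can be read from Charlie's output with vanishing error, so Fano's inequality gives
\begin{equation}\label{eq:fano}
\rmS(U|Q_AQ_B)=o(n).
\end{equation}

\noindent{\bf 1. The messages carry little information about the tags:} Define $\lambda_A\defeq\I(Q_A:N^n|U)$ and $\lambda_B\defeq\I(Q_B:M^n|U)$. Let $W_A$ be the environment of $\Lambda_A$. The state on $R^nQ_AW_AN^n$ is pure, and so is the state on $Q_AW_AN^n$ given $U$. Therefore
\begin{align*}
\I(Q_A:R^nN^n)&=\rmS(Q_A)+\rmS(M^n)-\rmS(W_A),\\
\lambda_A&=\rmS(Q_A|U)+\rmS(M^n|U)-\rmS(W_A|U).
\end{align*}
The first quantity is at most $2q_A$, because Charlie's half of the entanglement is independent of $R^nN^n$. Fact \ref{fact:dec} gives $\I(W_A:U)=o(n)$. Also $\I(M^n:U)\ge7Tn$, since $\rmS(M)\ge7T+4\ell+h$ and $\rmS(M^n|U)=n(4\ell+h)$. Subtracting the two lines, we get
\[
2q_A\ge7Tn+\I(Q_A:U)+\lambda_A-o(n),
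\]
and the same holds for Bob. By Equation \ref{eq:fano} and data processing,
\[
\I(Q_A:U)+\I(Q_B:U)\ge\I(Q_AQ_B:U)-\I(Q_A:Q_B|U)\ge8Tn-\min\{\lambda_A,\lambda_B\}-o(n).
\]
Thus $2(q_A+q_B)\ge22Tn+\max\{\lambda_A,\lambda_B\}-o(n)$. By our assumption on the rate, for large $n$,
\begin{equation}\label{eq:lambda}
\lambda_A,\lambda_B\le n\ell(1+1/L).
\end{equation}

\noindent{\bf 2. From tags to individual positions:} From now on a column $p=(i,j,r)$ includes the index $i\in[n]$ of its copy. Given the seeds $s^n$, call $p$ \emph{clean} if $r$ is at cyclic distance more than $d$ from $r_j(s_{i,w})$ for all $w$. For each $(i,j)$, at most $4(2d+1)\le10d$ columns are not clean. The \emph{visible} qubits of a sender are the four data qubits and the three difference qubits of every clean column.

For a string $V$ on Alice's visible qubits, let $\sigma_V$ be the output of $\Lambda_A$ on the following input: the questions are $x^n$, the visible qubits are in the state $\ket V$, and all other qubits are maximally mixed. For uniform $V$ and a clean column $p$, define
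\[
\alpha_{p,w}\defeq\I(Q_A:V_{p,w}\mid\text{all other bits of }V)\in[0,1],
\]
where $V_{p,w}$ is the data bit at position $(p,w)$. The vector $\alpha_p\in[0,1]^4$ is a function of $(x^n,s^n)$ alone. Define $\beta_p$, a function of $(y^n,s^n)$, in the same way from $\Lambda_B$. For a quantity $F$ indexed by clean columns, write
\[
\avg F\defeq\frac1{nT}\,\E_{e^n,s^n}\sum_{p\text{ clean}}F_p .
\]
In particular $1-10d/L\le\avg1\le1$.

\begin{claim}\label{claim:nw}
It holds that $\avg{|\alpha|}\le1+2/L$ and $\avg{|\beta|}\le1+2/L$.
\end{claim}
\begin{proof}
Measuring Bob's tags shows that $\lambda_A\ge\I(Q_A:\tau|U)$. Given $(U,\tau)$, Alice's label qubits are maximally mixed. The rest of $M'^n$ is in the basis state $\ket{A,f,\tau}$, where $A=a\oplus G_s\tau$ on each copy. Define
\[
\iota_{i,j,w}\defeq\tau_{i,j,w}\oplus\bigoplus_rA_{(i,j,r),w}=\bigoplus_ra_{(i,j,r),w}.
\]
Given $\theta^n$, the string $(A,f,\iota)$ is uniform. Its joint state with $Q_A$ depends only on $x^n$, and in particular not on the seeds.

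Let $H$ be the set of hidden positions. Given the seeds, $(a,f)$ is equivalent to $(A_{H^c},f,\iota)$. Given these as well, $\tau$ is equivalent to $A_H$, and the rest of $z$ is independent of $(\tau,Q_A)$. By Fact \ref{fact:indep},
\begin{equation}\label{eq:tags}
\lambda_A\ge\E\,\I(Q_A:A_H|A_{H^c},f,\iota)\ge\sum_{i,j,w}\E\,\I\big(Q_A:A_{(i,j,r_j(s_{i,w})),w}\,\big|\,A_{H^c},f,\iota\big).
\end{equation}

Consider the term $(i,j,w)$. Obtain $\tilde s^n$ from $s^n$ by resampling $s_{i,w}$ on $D_j$. Since $\tilde s^n$ is uniform, we may evaluate this term at $\tilde s^n$. Given $s^n$, the value $r_j(\tilde s_{i,w})$ is a sum of $m$ fair bits modulo $L$. By Fourier inversion, it takes each value with probability at least $(1-\nu)/L$, where $\nu\defeq L\cos^m(\pi/L)$.

Every other hidden position moves by at most $d$, and hence lies in a column that is not clean for $s^n$. Suppose that the column $p=(i,j,r_j(\tilde s_{i,w}))$ is clean for $s^n$. Then the conditioning in Equation \ref{eq:tags} includes every bit that is visible for $s^n$, except the one at $(p,w)$. By Fact \ref{fact:indep}, the information is at least $\alpha_{p,w}(x^n,s^n)$.

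Summing over $(i,j,w)$ gives $\lambda_A\ge\frac{1-\nu}{L}nT\avg{|\alpha|}=(1-\nu)n\ell\avg{|\alpha|}$. Since $\nu\to0$ as $m\to\infty$, Equation \ref{eq:lambda} gives the bound on $\avg{|\alpha|}$. For Bob, $P_\theta$ only shifts $(b,g,\tau')$ by a string determined by $\theta$, so the same argument applies.
\end{proof}

\noindent{\bf 3. The bits that Charlie needs are covered almost exactly once:} In this step and the next, all entropies are evaluated for fixed $(e^n,s^n)$. To each clean column $p$ we associate two \emph{demands} $c=(p,1)$ and $c=(p,2)$, with values
\[
\zeta_{(p,1)}\defeq a_{p,v},\qquad\zeta_{(p,2)}\defeq b_{p,v'} .
\]
Here $v,v'$ belong to the edge of the copy that contains $p$. Let $\Gamma$ consist of $\kappa^n$ and of $f_p,g_p$ for all clean $p$. The string $\zeta$ is uniform and independent of $\Gamma$.

Given $(\Gamma,\zeta)$, Alice's visible qubits are in a basis state $V^A$ and the other qubits of $M'^n$ are maximally mixed. So $Q_A$ is in the state $\sigma_{V^A}$. The string $V^A$ is uniform. Flipping $\zeta_c$ flips a set $F^A_c$ of its data bits. The same statements hold for Bob, and
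\[
F^A_{(p,1)}=\{(p,v)\},\quad F^B_{(p,1)}=\{(p,w):w\ne v'\},\quad F^A_{(p,2)}=\{(p,w):w\ne v\},\quad F^B_{(p,2)}=\{(p,v')\}.
\]
Let $u^A_c\defeq\I(Q_A:\zeta_c|\Gamma,\zeta_{\ne c})\in[0,1]$, define $u_c^B$ similarly, and put
\[
u_c\defeq u^A_c+u^B_c,\qquad\bar u_c\defeq\sum_{(p,w)\in F^A_c}\alpha_{p,w}+\sum_{(p,w)\in F^B_c}\beta_{p,w}.
\]
By the chain rule, $u^A_c$ is at most the information in $Q_A$ about the bits of $V^A$ in $F^A_c$, given all the other bits of $V^A$. So $u_c\le\bar u_c$ by Fact \ref{fact:indep}. Moreover, $u^A_{(p,1)}=\alpha_{p,v}$.

Let $J$ be a set of demands, which may depend on $(e^n,s^n)$ and on independent coins. Put $\Gamma_J\defeq(\Gamma,\zeta_{J^c})$. The chain rule gives
\[
\I(Q_A:\zeta_J|\Gamma_J)+\I(Q_B:\zeta_J|\Gamma_J)=\I(Q_AQ_B:\zeta_J|\Gamma_J)+\I(Q_A:Q_B|\Gamma_J)-\I(Q_A:Q_B|\Gamma\zeta).
\]
By Equation \ref{eq:fano}, the first term on the right has expectation at least $\E|J|-o(n)$. At most $n(70d\ell+4\ell+h)\le73dn\ell$ qubits of $M'^n$ are not visible, so $\I(Q_A:Q_B|\Gamma\zeta)\le146dn\ell$. Set $\eta\defeq150d/L$. Using Fact \ref{fact:indep}, we obtain for large $n$
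\begin{equation}\label{eq:key}
\E\sum_{c\in J}u_c\ge\E\big[\I(Q_A:\zeta_J|\Gamma_J)+\I(Q_B:\zeta_J|\Gamma_J)\big]\ge\E\big[|J|+\I(Q_A:Q_B|\Gamma_J)\big]-\eta nT .
\end{equation}

For a quantity $F$ indexed by demands, write $[F]\defeq\frac1{nT}\E\sum_cF_c$. By Claim \ref{claim:nw},
\begin{equation}\label{eq:budget}
[u-1]\le[\bar u-1]=\avg{|\alpha|+|\beta|-2}\le(4+20d)/L\le\eta .
\end{equation}
Equation \ref{eq:key} with $J=\{c:u_c<1\}$ gives $[(1-\bar u)_+]\le[(1-u)_+]\le\eta$, where $(\cdot)_+$ denotes the positive part. It follows that
\begin{equation}\label{eq:tight}
\big[\,|u-1|\,\big]\le3\eta,\qquad\big[\,|\bar u-1|\,\big]\le3\eta,
\end{equation}
and that
\begin{equation}\label{eq:alphalow}
\avg{|\alpha|}=[\bar u-1]+2\avg1-\avg{|\beta|}\ge1-2\eta .
\end{equation}

\noindent{\bf 4. Few demands are split between the senders:} The next claim says that if both messages reveal something about the same bits, then the messages are correlated. Entangled senders can avoid this by coordinating who reveals a bit.

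\begin{claim}\label{claim:red}
Fix a set $J$ of demands. For $c\in J$, let $\chi^A_c\defeq\I(Q_A:\zeta_c|\Gamma_J)$ and $\chi^B_c\defeq\I(Q_B:\zeta_c|\Gamma_J)$. Then
\[
\I(Q_A:Q_B|\Gamma_J)\ge\sum_{c\in J}\Big(\frac17(\chi^A_c\chi^B_c)^2-\frac1L\Big).
\]
\end{claim}
\begin{proof}
Given $\Gamma_J$, the string $V^A$ is uniform on a coset of the space spanned by the indicator vectors of the sets $F_c^A$, $c\in J$. This coset is in bijection with the values of $\zeta_J$. Apply to $Q_A$ the pretty good measurement of the states $\sigma_V$ on this coset. Its outcome differs from $V^A$ by flips of some of the sets $F^A_c$. Let $\xi^A_c\in\{0,1\}$ indicate whether $F_c^A$ is flipped, so that the resulting guess for $\zeta_J$ is $\zeta_J\oplus\xi^A$. Define $\xi^B$ in the same way. By Fact \ref{fact:pgm}, $\E(-1)^{\xi^A_c}\ge\chi_c^A\ln2$, and similarly for Bob.

The measurement depends on $\Gamma_J$ only through the coset, which $V^A$ determines. Hence $\xi_c^A$ is the outcome of a measurement on $M'^n$ alone: read the visible qubits, apply $\Lambda_A$, perform the pretty good measurement, and compare. Reading causes no disturbance, because the visible qubits are in a basis state given $U$. The same is true for Bob. So Lemma \ref{lem:pauli} gives
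\[
\E(-1)^{\xi^A_c\oplus\xi^B_c}\ge(\ln2)^2\chi^A_c\chi^B_c-1/L .
\]
Alice's guess is uniform given $\Gamma_J$, by Fact \ref{fact:pgm}. Data processing, subadditivity and Pinsker's inequality now give
\[
\I(Q_A:Q_B|\Gamma_J)\ge\I(\zeta_J\oplus\xi^A:\zeta_J\oplus\xi^B|\Gamma_J)\ge\sum_{c\in J}\big(1-\rmS(\xi^A_c\oplus\xi^B_c)\big)\ge\sum_{c\in J}\frac{\big(\E(-1)^{\xi^A_c\oplus\xi^B_c}\big)^2}{2\ln2}.
\]
The claim follows from $(u-\delta)_+^2\ge u^2-2u\delta$ for $u,\delta\ge0$, and from $(\ln2)^3/2>1/7$.
\end{proof}

Now let $J$ contain each demand independently with probability $\frac12$. Equations \ref{eq:key} and \ref{eq:budget} give $\E\,\I(Q_A:Q_B|\Gamma_J)\le\frac32\eta nT$. Since $\E|J|\le nT$, Claim \ref{claim:red} yields
\begin{equation}\label{eq:chi}
\E\sum_{c\in J}(\chi^A_c\chi^B_c)^2\le11\eta nT .
\end{equation}

We replace $\chi$ by $u$ using the identity behind the area theorem of coding theory \cite{AKB04}. Let $\phi_c(q)$ be the expectation of $\I(Q_A:\zeta_c|\Gamma\zeta_S)+\I(Q_B:\zeta_c|\Gamma\zeta_S)$, where $S$ contains each demand other than $c$ independently with probability $q$. By Fact \ref{fact:indep}, $\phi_c$ is nondecreasing, and $\phi_c(1)=u_c$. Order the demands by independent uniform times in $[0,1]$ and apply the chain rule. This gives
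\[
\I(Q_A:\zeta|\Gamma)+\I(Q_B:\zeta|\Gamma)=\sum_c\int_0^1\phi_c(q)\,dq\le\sum_c\frac{\phi_c(1/2)+u_c}{2}.
\]
Combining this with Equation \ref{eq:key} for the set of all demands, we find
\[
\E\sum_{c\in J}(u_c-\chi^A_c-\chi^B_c)=\E\sum_c\frac{u_c-\phi_c(1/2)}2\le([u-1]+\eta)nT\le2\eta nT .
\]
Since $0\le\chi_c^A\le u_c^A\le1$, and similarly for Bob, we have $(u^A_cu^B_c)^2\le(\chi^A_c\chi^B_c)^2+2(u_c-\chi_c^A-\chi_c^B)$. With Equation \ref{eq:chi}, this gives $\frac12[(u^Au^B)^2]\le15\eta$.

For $c=(p,1)$ we have $\alpha_{p,v}^2(1-\alpha_{p,v})^2\le(u^A_cu^B_c)^2+2|u_c-1|$. So by Equation \ref{eq:tight},
\begin{equation}\label{eq:integral}
\avg{\alpha_v^2(1-\alpha_v)^2}\le36\eta .
\end{equation}

\noindent{\bf 5. The contradiction:} Let $\Delta_p$ be the expression in Lemma \ref{lem:game}, evaluated at $\alpha_p$, $\beta_p$ and the edge of the copy containing $p$. Its first two terms are $|\bar u_{(p,1)}-1|$ and $|\bar u_{(p,2)}-1|$. Equations \ref{eq:tight} and \ref{eq:integral} therefore give $\avg\Delta\le39\eta$.

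Fix $s^n$, a clean column $p$ in copy $i$, and the edges of all the other copies. The edge $(x_i,y_i)$ is still uniform, $\alpha_p$ is a function of $x_i$, and $\beta_p$ is a function of $y_i$. Applying Lemma \ref{lem:game} and averaging, we obtain
\[
\avg{|\alpha|}\le\frac12+6\cdot10^4k\cdot39\cdot\frac{150d}{L}<0.54 .
\]
This contradicts Equation \ref{eq:alphalow} and proves the theorem.
\end{proof}

\subsection*{Arbitrary tripartite entanglement}

We now bound how much any shared state can help. The argument adapts the converse of \cite{ADHW09,HOW09} by keeping track of the initial correlation between the senders.

\begin{theorem}\label{thm:tri}
For every pure state $\Psi_{RMN}$,
\[
\opt^*(\Psi)\ge\tfrac12\I(R:M:N)-\esq(M:N).
\]
If $\Psi_{MN}$ has an extension $\rho_{MN\tilde N}$ with $\rho_{M\tilde N}=\rho_{MN}$, then $\opt^*(\Psi)=\opt(\Psi)=\frac12\I(R:M:N)$.
\end{theorem}
\begin{proof}
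We may take the shared state on $E_AE_BE_C$ to be pure, by giving its purification to Charlie. Dilate the encoders to isometries $M^nE_A\to K_AW_A$ and $N^nE_B\to K_BW_B$, where $K_A,K_B$ are the messages. Then
\begin{align*}
q_A&\ge\rmS(K_A|W_A)=\rmS(M^n)+\rmS(E_A)-\rmS(W_A),\\
q_B&\ge\rmS(K_B|W_B)=\rmS(N^n)+\rmS(E_B)-\rmS(W_B),\\
q_A+q_B&\ge\rmS(K_AK_B|E_C)=\rmS(W_AW_BR^n)-\rmS(E_AE_B).
\end{align*}
Fact \ref{fact:dec} gives $\I(W_AW_B:R^n)=o(n)$. Adding the three lines,
\[
2(q_A+q_B)\ge n\I(R:M:N)-\big(\I(W_A:W_B)-\I(E_A:E_B)\big)-o(n).
\]
Every extension $F$ of $\Psi_{MN}$ is obtained by a channel on $R$. Data processing and the chain rule give
\[
\I(W_A:W_B)\le\I(W_A:N^nF^nE_B)\le\I(W_A:N^nF^n)+\I(W_AN^nF^n:E_B)\le\I(W_A:N^nF^n)+\I(E_A:E_B).
\]
The first statement follows from $\I(W_A:N^nF^n)\le\I(W_A:R^n)+n\I(M:N|F)$. For the second, take $F$ trivial and note that $\I(W_A:N^n)=\I(W_A:\tilde N^n)\le\I(W_A:R^n)=o(n)$. The matching upper bound is in Equation \ref{eq:known}.
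\end{proof}

\subsection*{Conclusion}

The restriction to pairwise entanglement in \cite{AJW18} changes the optimal asymptotic rate, already for two senders without side information. For sources with $t$ qubits per sender, the loss is always at most $t$ qubits per copy, and it is $\Omega(t)$ for our sources.

Several questions remain. Our gap is a tiny fraction of the total rate, and we do not know the largest possible value of $\opt/\opt^*$. We do not know whether a separation occurs for small sources, such as states of two qubits. Finally, we have not determined $\opt^*$ for general sources.

\appendix

\section{A chained Kochen-Specker game}\label{app:game}

We use the following configuration, whose properties can be checked by inspection.

\begin{fact}[\cite{CEG96}]\label{fact:ks}
Write $\bar1$ for $-1$. Each column of the table below is an orthogonal basis of $\mathbb R^4$. There are $18$ rays, each lying in exactly two bases, and the nine bases are connected through shared rays.
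\[
\begin{array}{ccccccccc}
0001&0001&1\bar11\bar1&1\bar11\bar1&0010&1\bar1\bar11&11\bar11&11\bar11&111\bar1\\
0010&0100&1\bar1\bar11&1111&0100&1111&111\bar1&\bar1111&\bar1111\\
1100&1010&1100&10\bar10&1001&100\bar1&1\bar100&1010&1001\\
1\bar100&10\bar10&0011&010\bar1&100\bar1&01\bar10&0011&010\bar1&01\bar10
\end{array}
\]
\end{fact}

\begin{proof}[Proof of Lemma \ref{lem:game}]
Normalize the vectors, and consider one ray and its two bases. There is an orthogonal map $O$ that fixes this ray pointwise and maps the rays of the first basis to those of the second. After changing the sign of one image vector if necessary, $\det O=1$. Then $O$ is a rotation in a plane by an angle of at most $\pi$.

Join the two bases by a path with $2k$ edges, whose $i$-th vertex carries the image of the first basis under $O^{i/2k}$. The two endpoints keep their original orderings. On each edge, the permutation matches the rays related by $O^{1/2k}$, and $v,v'$ are the indices of the fixed ray. Put the even vertices, which include the nine bases, in $\mathcal X$, and put the odd vertices in $\mathcal Y$. Doing this for all $18$ rays gives a connected graph with $36k$ edges.

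\begin{enumerate}
\item The outcomes $(o,o')$ have probability $\frac14\langle x_o,y_{o'}\rangle^2$. The rays $x_v$ and $y_{v'}$ coincide, so $o=v$ if and only if $o'=v'$. Matched rays make an angle of at most $\frac{\pi}{2k}$, so the outcomes are unmatched with probability at most $\sin^2\frac{\pi}{2k}\le3/k^2$.

\item Let $\Sigma\defeq\sum_e\Delta(e)=36k\,\E\Delta(e)$. If $\Sigma>1/400$, then $6\cdot10^4k\,\E\Delta(e)>4$ and there is nothing to prove. So assume that $\Sigma\le1/400$.

Each ray of each of the nine bases is the fixed ray of an incident edge. By the third term of $\Delta$, the corresponding entry of $\alpha$ is within $2\sqrt\Sigma\le0.1$ of $0$ or $1$. By the first term, summed along the path of a ray, the entries that its two bases assign to it differ by at most $\Sigma$. So rounding gives each ray a well-defined label in $\{0,1\}$. The number $n(x)$ of rays labelled $1$ in one of the nine bases $x$ is within $0.4$ of $|\alpha(x)|$.

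On every edge, $\big||\alpha(x)|+|\beta(y)|-2\big|\le\Delta(e)$. By connectivity, $|\alpha(x)|$ varies by at most $\Sigma$ over $\mathcal X$. Hence the nine integers $n(x)$ are equal. By the second term of $\Delta$, each of the nine bases has $\sum_{w\ne v}\alpha_w\le1+\Sigma$ for all four $v$. This gives $|\alpha(x)|\le\frac43(1+\Sigma)$, and so $n(x)\le1$.

Each ray lies in two bases, so $9n(x)$ is even, and thus $n(x)=0$. We conclude that $|\alpha(x)|\le0.4+\Sigma\le\frac12$ for all $x\in\mathcal X$.\qedhere
\end{enumerate}
\end{proof}

\section{Choice of the Pauli operators}\label{app:pauli}

\begin{proof}[Proof of Lemma \ref{lem:pauli}]
Choose the $P_\theta$ independently and uniformly among tensor products of single-qubit Pauli matrices. Two of them agree on the label qubits with probability at most $|\Theta|^24^{-h}$, which tends to $0$ as $m\to\infty$. If no two agree there, they give orthogonal products of Bell states. This is the first item.

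For fixed $(e,s)$, consider the channel $\mathcal T_{e,s}(\cdot)\defeq\E_\kappa P_{e,s,\kappa}(\cdot)P_{e,s,\kappa}$. Every non-identity Pauli operator is an eigenvector of this channel, and its eigenvalue is the mean of $m^{d+2}$ independent uniform signs. By Hoeffding's inequality, the eigenvalue exceeds $1/L$ in absolute value with probability at most $2\exp(-m^{d+2}/(2L^2))$. There are $2^{O(m^{d+1})}$ choices of $e$, $s$ and the Pauli operator. So for large $m$ we can fix the $P_\theta$ such that the first item holds and all these eigenvalues are at most $1/L$ in absolute value.

The eigenvalues of $\mathcal T\defeq\bigotimes_i\mathcal T_{e_i,s_i}$ are products of eigenvalues of its factors. So $\mathcal T$ is self-adjoint and shrinks every traceless operator by a factor of at least $L$ in the normalized Hilbert-Schmidt norm $\|\cdot\|_2$. We have $\rho=(\mathrm{id}\otimes\mathcal T)(\rho_0)$, where $\rho_0\defeq\bigotimes_i\E_z\varphi_{e_i,s_i,z}$ has maximally mixed marginals. Let $O_B^0$ be the traceless part of $O_B$. By the Cauchy-Schwarz inequality,
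\[
|\Tr\rho(O_A\otimes O_B)-\Tr(\rho O_A)\Tr(\rho O_B)|=|\Tr\rho_0(O_A\otimes\mathcal T(O_B^0))|\le\|O_A\|_2\,\|\mathcal T(O^0_B)\|_2\le\frac1L .
\]
This proves the lemma.
\end{proof}

\end{document}
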